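# Separating Selection Bias from Measurement Error Without Linkage or Validation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-probability sample may disagree with a reference sample because its units are selected or because the auxiliary variables are measured differently. We show that the two causes can be separated without linkage, overlap, validation data or any knowledge of the error distributions. Suppose that participation follows a main-effects model in $d$ auxiliary variables with $k_1,\dots,k_d$ categories, and that the reference sample distorts each variable independently, in any way short of pure noise. If $d\ge5$ and $2^d>1+\sum_j(2k_j-1)$, then for every such mechanism and almost every population, the participation probabilities, the error distributions and the population mean are globally identified. The threshold is sharp: when the inequality is strictly reversed, identification fails almost everywhere for binary measurements. Above the threshold we give an asymptotically normal Inverse Probability Weighted estimator. With more variables, identification extends to participation models with interactions, and to errors in both samples. For continuous auxiliary variables we identify a nonparametric additive logistic model under a completeness condition on the non-probability sample.

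## 1 Introduction

Statistical agencies increasingly hold large datasets whose units were not chosen at random. The usual remedy is to estimate participation probabilities by comparing auxiliary variables with those of a reference probability sample, and then to weight (Chen, Li and Wu 2020; Wu 2022). This presumes that the two sources measure the auxiliary variables in the same way. If they do not, a discrepancy has two explanations, selection and measurement, and only the first should be weighted away.

Ang et al. (2026) resolve the ambiguity by linking the samples, so that their overlap shows true and mis-measured values side by side. They leave open what can be done when linkage is impossible. They also leave open the properties of their proposal for errors in the non-probability sample. Kim and Tam (2021) likewise rely on a linked overlap. Work on nonignorable participation treats the shared auxiliary variables as accurate (Liu et al. 2024; Lee, Morikawa and Kim 2026). The same confounding arises in mixed-mode surveys, where it is handled through covariates assumed to explain one of the two effects (Vannieuwenhuyze, Loosveldt and Molenberghs 2014).

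The measurement error literature usually supplies extra information. Examples are a known error distribution (McCaffrey, Lockwood and Setodji 2013), several measurements of one latent variable (Hui and Walter 1980; Allman, Matias and Rhodes 2009), and external replicates (Zhao, Liu and Wang 2026). The closest statistical work is Carroll, Chen and Hu (2010), who combine two error-prone samples without validation data. They need the outcome in both samples, together with invertibility and anchoring conditions. Our reference sample has no outcome and one measurement of each variable, and that measurement may collapse many categories into one noisy bit.

The closest mathematical work is on tensors. Gour, Kraus and Wallach (2017) showed that almost every $2\times\dots\times2$ array of order at least five has no nontrivial symmetry under coordinatewise invertible maps, and Sauerwein et al. (2018) treated larger formats. With binary variables, binary measurements and a log-linear participation model, our Theorem 1(a) is a real form of the first result. In general our maps are not invertible, and under the logistic model they are not tensor products. Derksen, Makam and Zuiddam (2024) and Pielasa, Šafránek and Shatsila (2024) determine when coordinatewise maps from a generic tensor to a diagonal one exist, whereas we need uniqueness.

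The contribution of this paper is to show that dependence among the auxiliary variables can replace the linked overlap, and to find how many variables this takes. To our knowledge, neither the possibility nor the threshold was known. Five variables suffice if each has at most three categories, and eight suffice if each has at most sixteen.

Section 2 gives the setup and Section 3 the estimator. Section 4 establishes the threshold and the limiting distribution. Section 5 treats interactions and errors in both samples, Section 6 treats continuous variables, and Section 7 concludes. Longer proofs are in the Supplementary Material.

## 2 Basic Setup

The $N$ population units are drawn from a superpopulation, and $N$ is known. Each unit has an outcome $y$, auxiliary variables $x=(x_1,\dots,x_d)$, error-prone versions $x^*=(x_1^*,\dots,x_d^*)$, and an indicator $\delta$ of membership in the non-probability sample $B$. The target is $\mu=E(y)$, assumed finite. Until Section 6,
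$$x\in\mathcal X=\prod_{j=1}^d\{1,\dots,k_j\},\qquad k_j\ge2 .$$
Each $x_j^*$ takes values in an arbitrary measurable space. Write $Q$ for the distribution of $x$.

Sample $B$ records $(x,y)$ and the reference probability sample $A$ records $x^*$. No records can be linked, and $\delta$ is not observed in $A$. Thus $A$ estimates the distribution $G$ of $x^*$, and $B$ estimates
$$b(x_0)=P(\delta=1,\ x=x_0),\qquad \tau(x_0)=E\{\delta y\,I(x=x_0)\}.$$

We make the following assumptions.

- **A1** *Ignorability and positivity*: $P(\delta=1\mid x,y)=\pi(x)$, and $Q(x)>0$ for all $x$.
- **A2** *Main effects*: $\pi(x)=\psi(\eta(x))$, where $\eta(x)=\sum_j\eta_j(x_j)$ is unknown. The known function $\psi:\mathbb R\to(0,\infty)$ is real analytic and strictly increasing, with $\psi(-\infty)=0$.
- **A3** *Separate errors*: given $x$, the $x_j^*$ are independent, with unknown distributions $K_j(\cdot\mid x_j)$.
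- **A4** *Informative measurement*: for each $j$, the distributions $K_j(\cdot\mid l)$, $1\le l\le k_j$, are not all equal.

Assumption **A2** covers the logistic, probit and complementary log-log models, and the model $\psi=\exp$ that underlies raking. Assumptions **A3** and **A4** do not require the errors to be small, unbiased, monotone or invertible. Error-free variables are allowed, and the analyst need not know which they are. Variables with dependent errors can be merged into one.

Since $b=\pi Q$ and $\mu=\sum_x\tau(x)/\pi(x)$, it is enough to recover $\pi$. We call $(Q,\eta,K)$ *identified* if no other triple satisfying **A1**–**A3** gives the same $(b,G)$. "Almost every $Q$" refers to Lebesgue measure on the simplex.

## 3 Proposed Method

By **A4** we can choose events $E_j$ such that $a_j(l)=K_j(E_j\mid l)$ is not constant in $l$. For $S\subseteq\{1,\dots,d\}$ put
$$v_S^*=\prod_{j\in S}I(x_j^*\in E_j),\qquad v_S(x)=\prod_{j\in S}a_j(x_j).$$
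The vector $m=E(v^*)\in\mathbb R^{2^d}$ is determined by $G$. The unknown $\theta=(\eta,a)$ has dimension
$$D=\Big\{1+\sum_j(k_j-1)\Big\}+\sum_jk_j=1+\sum_j(2k_j-1).$$
By **A1**–**A3**,
$$m=F_\theta b,\qquad\text{where}\quad (F_\theta b)_S=\sum_{x}\frac{v_S(x)}{\psi(\eta(x))}\,b(x).\tag{1}$$
Let $V_j$ be the $2\times k_j$ matrix with rows $1$ and $a_j$. Then $F_\theta=(V_1\otimes\dots\otimes V_d)\operatorname{diag}(1/\pi)$, so $F_\theta$ is onto whenever no $a_j$ is constant. We use (1) to define $F_\theta$ for all $\theta\in\mathbb R^D$.

Let $\hat m=N^{-1}\sum_{i\in A}v_i^*/\pi_i^A$, where the $\pi_i^A$ are the design inclusion probabilities. Let $\hat b$ and $\hat\tau$ be the cell counts and the cell totals of $y$ in $B$, divided by $N$. Fix a positive definite matrix $W$ and a compact set $\Theta$ with the true $\theta$ in its interior. Define
$$\hat\theta\in\arg\min_{\theta'\in\Theta}(\hat m-F_{\theta'}\hat b)^TW(\hat m-F_{\theta'}\hat b),\qquad
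\hat\mu=\frac{\sum_{i\in B}y_i/\psi(\hat\eta(x_i))}{\sum_{i\in B}1/\psi(\hat\eta(x_i))}.\tag{2}$$

*Remark 1.* Some populations must be excluded. If $\psi=\exp$ and the $x_j$ are independent, then $G$ is the product of its margins, and a change in the slopes of $\eta$ can be absorbed by the $K_j$.

*Remark 2.* Having more equations than unknowns in (1) does not itself give uniqueness. For four binary variables $2^d=16>13=D$, yet a generic complex $2\times2\times2\times2$ array has nontrivial symmetries (see Gour, Kraus and Wallach 2017). The difficulty is that $F_{\theta'}-F_\theta$ can have rank as low as $2^{d-1}$, which near the threshold is about $D/2$.

## 4 Identification, Consistency and Variance Estimation

Two lemmas describe the solutions of (1) on either side of the threshold.

**Lemma 1.** *Let $d\ge5$ and $2^d>D$. Fix any $\theta$ for which no $a_j$ is constant. For almost every $b\in\mathbb R^{\mathcal X}$, the only $\theta'\in\mathbb R^D$ with $F_{\theta'}b=F_\theta b$ is $\theta'=\theta$.*

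**Lemma 2.** *Let $2^d<D$. For almost every $(\theta,b)$, each neighbourhood of $\theta$ contains a point $\theta'=(\eta',a')$ with $F_{\theta'}b=F_\theta b$ and $\eta'\ne\eta$.*

The proofs are in Sections S2 and S3. The lemmas give our main result.

**Theorem 1.** *Assume **A1**–**A4**.*

*(a) Let $d\ge5$ and $2^d>1+\sum_j(2k_j-1)$. For every $\eta$ and every $K$, the triple $(Q,\eta,K)$ is identified for almost every $Q$. The mean of every outcome is then identified.*

*(b) Let $2^d<1+\sum_j(2k_j-1)$, and let each $x_j^*$ be binary. For almost every $(Q,\eta,K)$, some triple satisfying **A1**–**A4** has the same $(b,G)$ and a different $Q$. The mean is then not identified, except possibly when the function $E(y\mid x)$ lies in a certain hyperplane.*

*Proof.* The exceptional sets in both lemmas are invariant under rescaling of $b$. The substitution $b=\pi Q$ therefore turns them into null sets with $Q$ restricted to the simplex.

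(a) Suppose that $(Q',\eta',K')$ gives the same $(b,G)$, and put $a_j'(l)=K_j'(E_j\mid l)$. By (1) and Lemma 1, outside a null set of $Q$ we have $\eta'=\eta$ and $a'=a$. Hence $Q'=b/\pi=Q$.

To recover all of $K_j$, define
$$H_j(l,S)=\sum_{x:\,x_j=l}Q(x)v_S(x),\qquad j\notin S .$$
The linear map $Q\mapsto H_j$ is onto the $k_j\times2^{d-1}$ matrices, and $2^d>D$ implies $k_j\le2^{d-1}$. So $H_j$ has rank $k_j$ for almost every $Q$. For any event $E'$, the distribution $G$ determines
$$E\{I(x_j^*\in E')v_S^*\}=\sum_lK_j(E'\mid l)H_j(l,S).$$
The same identity holds for $K_j'$ with the same $H_j$, so $K_j'=K_j$.

(b) Here $m$ determines $G$, and $a$ determines $K$. Almost everywhere, $\pi<1$ and each $a_j$ is nonconstant with values in $(0,1)$. Choose $\theta'$ from Lemma 2 close enough to $\theta$ to keep these properties. The equation for $S=\emptyset$ in (1) shows that $Q'=b/\psi(\eta')$ sums to one, and $Q'\ne Q$. Keep the conditional distribution of $y$ given $x$. The observed distributions are unchanged, while $\mu$ changes by $\sum_x\{Q'(x)-Q(x)\}E(y\mid x)$. ∎

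Suppose that every variable has $k$ categories. Equality $2^d=1+d(2k-1)$ cannot occur, since no $d>1$ divides $2^d-1$. Theorem 1 therefore decides every pair $(d,k)$ except $(4,2)$.

**Table 1.** Largest $k$ for which every informative error mechanism permits identification in almost every population

| Variables $d$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| Categories $k$ | 3 | 5 | 9 | 16 | 28 | 51 |

We turn to the estimator (2). At the true parameter, write
$$J=\frac{\partial(F_\theta b)}{\partial\theta^T},\qquad \gamma=\frac{\partial}{\partial\theta}\sum_x\frac{\tau(x)-\mu b(x)}{\psi(\eta(x))},$$
where $b$, $\tau$ and $\mu$ are held fixed.

**Theorem 2.** *Assume the conditions of Theorem 1(a), and that $\sqrt n\{(\hat m,\hat b,\hat\tau)-(m,b,\tau)\}$ has a centred normal limit for some sequence $n\to\infty$. For every $\theta$ with no constant $a_j$, and almost every $Q$, the estimators $\hat\theta$ and $\hat\mu$ are consistent. For almost every $(\theta,Q)$, $J$ has rank $D$ and*
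$$\hat\mu-\mu=\lambda^T(\hat m-F_\theta\hat b)+\sum_x\frac{\hat\tau(x)-\mu\hat b(x)}{\pi(x)}+o_p(n^{-1/2}),\tag{3}$$
*where $\lambda=WJ(J^TWJ)^{-1}\gamma$. In particular, $\sqrt n(\hat\mu-\mu)$ has a centred normal limit.*

*Proof.* The criterion in (2) converges uniformly on $\Theta$ to a continuous function. By Lemma 1 its only zero is $\theta$, which gives consistency.

The entries of $J$ are analytic in $(\theta,b)$, so $J$ attains its maximal rank on an open set of full measure. Suppose that this rank were less than $D$. The constant rank theorem would give a curve of solutions of (1) through every point of that open set, contradicting Lemma 1.

Expanding the first-order condition for (2) now gives
$$\hat\theta-\theta=(J^TWJ)^{-1}J^TW(\hat m-F_\theta\hat b)+o_p(n^{-1/2}).$$
Finally, $\hat\mu-\mu$ is the ratio of $\sum_x(\hat\tau-\mu\hat b)/\psi(\hat\eta)$ to $\sum_x\hat b/\psi(\hat\eta)$. The denominator tends to one, and expanding the numerator gives (3). ∎

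### 4.1 Variance estimation without linkage

Suppose that units are independent and identically distributed with $E(y^2)<\infty$. Let $A$ be a Poisson sample with $\pi^A$ bounded away from zero. Suppose also that $\delta\perp(x^*,y,\pi^A)\mid x$ and $x^*\perp y\mid x$. The central limit theorem gives the hypothesis of Theorem 2 with $n=N$. The leading term of (3) is the population average of
$$\Big(\frac{I(i\in A)}{\pi^A}-1\Big)\lambda^Tv^*+\Big(\frac\delta\pi-1\Big)(y-\mu-\lambda^Tv)+(y-\mu)+\lambda^T(v^*-v).$$
These four terms are uncorrelated, so the asymptotic variance is
$$E\Big\{\frac{1-\pi^A}{\pi^A}(\lambda^Tv^*)^2\Big\}+E\Big\{\frac{1-\pi}{\pi}(y-\mu-\lambda^Tv)^2\Big\}+\operatorname{Var}(y)+E\{(\lambda^Tv^*)^2\}-E\{(\lambda^Tv)^2\}.$$
Each expectation involves the variables of only one sample, and is estimated consistently by a weighted plug-in mean over that sample. Standard errors therefore need no linkage either.

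## 5 Interactions, and error-prone auxiliary variables in $B$

With more variables, the model can be enlarged in two ways. The exceptional set can also be made independent of the unknown mechanisms, so that it becomes a condition on the observed table alone.

The first enlargement lets $\eta$ contain interactions. In the second, neither sample records $x$. Sample $B$ records $(\tilde x,y)$ with $\tilde x\in\mathcal X$, and we assume the following.

- **A5** *Misclassification in $B$*: given $(x,y,\delta=1)$, the $\tilde x_j$ are independent, and $\tilde x_j=l$ with probability $L_j(l,x_j)$. The matrices $L_j$ are unknown and invertible.

With $L=\bigotimes_jL_j$, sample $B$ now estimates $\tilde b=Lb$ and $\tilde\tau=L\tau$.

**Theorem 3.**

*(a) In **A2**, let $\eta$ range over the $q$-dimensional space of sums of functions of at most $r$ variables, where $r\ge1$. Suppose that $2^{d-r}>2(q+\sum_jk_j)$. There is a null set $\mathcal N\subset\mathbb R^{\mathcal X}$ such that any two specifications satisfying **A1**–**A4**, with the same $G$ and the same $b\notin\mathcal N$, have the same $\pi$.*

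*(b) Let $\psi$ be logistic or exponential, and suppose that $2^d>48\sum_jk_j$. There is a null set $\mathcal N\subset\mathbb R^{\mathcal X}$ such that any two specifications satisfying **A1**–**A5**, with the same $(G,\tilde\tau)$ and the same $\tilde b\notin\mathcal N$, have the same $\mu$.*

*In each case $\mathcal N$ depends only on $\psi$, the $k_j$ and, in (a), $r$.*

The proof is in Section S4. Part (b) identifies weights that depend only on $\tilde x$ and are conditionally unbiased for $1/\pi(x)$. McCaffrey, Lockwood and Setodji (2013) construct such weights from a known error distribution. When all $k_j$ are equal, part (b) needs at most seven variables more than Theorem 1(b) shows to be necessary with an error-free $B$.

## 6 Continuous auxiliary variables

We now follow Ang et al. (2026) in giving both samples an error-free variable $z$. Let $x$, $z$ and $x^*$ take values in standard Borel spaces. Sample $A$ gives the distribution of $(x^*,z)$. Sample $B$ gives $P(\delta=1)$ and the distribution of $(x,z,y)$ given $\delta=1$. The model is
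$$P(\delta=1\mid x,z,y)=\pi(x,z)=\frac1{1+w(x)\omega(z)},\qquad x^*\mid(x,z)\sim K(\cdot\mid x).\tag{4}$$
The positive measurable functions $w,\omega$ and the kernel $K$ are all unknown. Errors in different components of $x$ may be dependent. The outcome may be a component of $x$, so selection may be nonignorable. The variable $z$ may affect participation and need not be an instrument.

Let $P_z$ be the distribution of $x$ given $(z,\delta=1)$, and $P_B$ its distribution given $\delta=1$. Write $Kg(x)=E\{g(x^*)\mid x\}$.

- **A6** *Symmetric completeness of order three*: if a symmetric function $h$ of three arguments is integrable with integral zero under $P_z^{\otimes3}$ for almost every $z$, then $h=0$ almost everywhere under $P_B^{\otimes3}$.
- **A7** *Informative measurement*: for some bounded $g_1,g_2$, the distribution of $(Kg_1(x),Kg_2(x))$ has no atoms and is not concentrated on a line.

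Assumption **A6** concerns only the observed distribution in $B$. For example, let $P_z$ have density proportional to $f(x)\exp\{\xi_1(z)x+\xi_2(z)x^2+\xi_3(z)x^3\}$ on a bounded interval, where $\xi(z)$ has a density in $\mathbb R^3$. The first three power sums of three observations are then complete and determine the unordered triple, so **A6** holds. Mattner (1996) studies completeness of this kind.

Assumption **A7** holds if $x$ is real and atomless and $x^*=h(x)+\epsilon$, with $h$ injective and $\epsilon$ any independent error. To see this, take $g_1+ig_2=e^{itx^*}$ for a small $t\ne0$. All four error models simulated by Ang et al. (2026) have this form.

**Theorem 4.** *Suppose that (4), **A6** and **A7** hold. Every specification of the form (4) that gives the same observed distributions has the same $\pi$ almost surely, and hence the same $\mu$.*

The proof is in Section S5.

*Remark 3.* Ordinary completeness cannot replace **A6**. Take $P_z=N(z,1)$, $w=e^{\alpha x}$ and $\omega=e^{-\alpha z-\alpha^2/2}$. In the population, $x=z+\epsilon+\alpha\xi$, where $\epsilon$ is standard normal and $\xi$ is a fair coin. Let $x^*=x+\alpha'\xi'$ for another fair coin $\xi'$. Exchanging $\alpha$ and $\alpha'\neq\alpha$ preserves both observed distributions and changes $E(x)$.

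## 7 Concluding Remarks

Linkage is not needed to correct a non-probability sample for both selection and measurement error. For almost every population, $\log_2k+\log_2\log_2k+O(1)$ variables with $k$ categories suffice under every informative error mechanism, and fewer do not give this guarantee.

Some questions remain. Theorem 1 does not cover equality $2^d=D$ or the formats $(2,2,2,2)$ and $(2,2,2,3)$. Theorems 3 and 4 establish identification only. The criterion (2) is not convex, and we have not studied its finite-sample behaviour. Precision should be expected to be poor when the auxiliary variables are nearly independent or their measurements are nearly uninformative.

## Supplementary Material

### S1 Preliminaries

We compare the rank of a family of linear maps with the dimension of that family, a device familiar from embedding theorems (Sauer, Yorke and Casdagli 1991). A countable union of null sets is null, so we may restrict $\theta$ and $\theta'$ to a bounded box. All sets whose dimension is taken below are then definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller 1996). We use these facts about definable sets (van den Dries 1998, Chapter 4).

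- A finite union has the largest dimension of its members, and projections do not increase dimension.
- If all fibres of a definable surjection have dimension at most $c$, the dimension of its domain exceeds that of its image by at most $c$. Equality holds if all fibres have dimension exactly $c$.
- A subset of $\mathbb R^p$ has dimension less than $p$ exactly when its interior is empty, and it is then null.

A polynomial is *multi-affine* if it has degree at most one in each variable. Write $a(x)=(a_1(x_1),a_2(x_2),\dots)$. If each $a_j$ is injective on $\{1,2\}$, then $U\mapsto U\circ a$ is a bijection from the multi-affine polynomials in $p$ variables to the functions on $\{1,2\}^p$.

**Lemma S1.** *Let $a_j,a_j'$, $1\le j\le p$, be real functions on $\{1,2\}$, all injective except possibly $a_1'$, and let $a_1'\ne a_1$. Let $\rho,\rho'$ be nowhere zero on $\{1,2\}^p$. The multi-affine $U$ with $\rho'(x)U(a'(x))=\rho(x)U(a(x))$ for all $x$ form a space of dimension at most $2^{p-1}$.*

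*Proof.* Let $g_j$ be the matrix taking the values of an affine function at $a_j(1),a_j(2)$ to its values at $a_j'(1),a_j'(2)$. In terms of $U\circ a$, the system has matrix
$$\operatorname{diag}(\rho')(g_1\otimes\dots\otimes g_p)-\operatorname{diag}(\rho).$$
The rows of $g_1$ sum to one and $g_1\ne I$, so $g_1$ has a nonzero off-diagonal entry. Since $g_2,\dots,g_p$ are invertible, the corresponding block of order $2^{p-1}$ is invertible. ∎

**Lemma S2.** *Let $u_0,u_1,h,\zeta$ be real functions on a finite set, with $u_0,u_1$ not both zero. In a bounded box, the solutions $(s,t)$ of*
$$u_0+tu_1=h\,\psi(s+\zeta)$$
*form a set of dimension at most one. The set is finite if $u_0$ and $u_1$ are linearly independent.*

*Proof.* If $h=0$, at most one $t$ is possible. If $h\ne0$, then $t$ determines $s$ by monotonicity. This proves the first claim.

If $u_0,u_1$ are independent, then $s$ determines $t$. Suppose that infinitely many $s$ in a bounded interval give solutions. The analytic curve $s\mapsto h\,\psi(s+\zeta)$ then lies in the line $u_0+\mathbb Ru_1$ for all real $s$. Letting $s\to-\infty$ puts $0$ on this line, contradicting independence. ∎

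**Lemma S3.** *A nonzero function on $\{1,2\}^p$ that is a sum of functions of at most $r$ coordinates is nonzero at $2^{p-r}$ or more points.*

*Proof.* Write it as a multi-affine polynomial and choose a monomial of highest degree. That monomial survives every assignment of values to the other variables, of which there are at least $p-r$. ∎

### S2 Proof of Lemma 1

**Constant alternatives.** If some $a_j'$ is constant, then $m=F_{\theta'}b$ satisfies $m_\emptyset m_{\{i,j\}}=m_{\{i\}}m_{\{j\}}$ for $i\ne j$. Since $F_\theta$ is onto, $F_\theta b$ satisfies such an equation only for a null set of $b$. We may therefore restrict attention to the set $\Theta'$ of those $\theta'\ne\theta$ in our box that have no constant $a_j'$. Write $\pi'=\psi(\eta')$.

**The dual problem.** Identify $u\in\mathbb R^{2^d}$ with $U(t)=\sum_Su_S\prod_{j\in S}t_j$. Then $u^T(F_{\theta'}-F_\theta)=0$ exactly when
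$$\frac{U(a'(x))}{\pi'(x)}=\frac{U(a(x))}{\pi(x)}\qquad\text{for all }x\in\mathcal X.\tag{5}$$
Let $\mathcal J$ be the set of pairs $(\theta',U)$ with $\theta'\in\Theta'$ that satisfy (5). We shall prove that
$$\dim\mathcal J<2^d.\tag{6}$$

To see that this suffices, let $\Theta_r'$ be the part of $\Theta'$ on which $F_{\theta'}-F_\theta$ has rank $r$, and suppose it is nonempty. By (6), $\dim\Theta_r'+2^d-r<2^d$, so $\dim\Theta_r'<r$. The pairs $(\theta',b)$ with $\theta'\in\Theta_r'$ and $F_{\theta'}b=F_\theta b$ thus form a set of dimension
$$\dim\Theta_r'+|\mathcal X|-r<|\mathcal X|.$$
Its projection to $b$ is null, as required.

**Reduction to a cube.** Any two nonconstant functions on a set both separate some pair of points. Indeed, take a pair separated by the first. If the second does not separate it, take a point where the second has another value, and pair it with a member of the original pair from which the first separates it.

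Split $\mathcal J$ into finitely many pieces and relabel categories. We may then assume that $a_j$ and $a_j'$ are both injective on $\{1,2\}$, for every $j$. Call $C=\{1,2\}^d$ the *cube*, and call the categories $l\ge3$ *extra*. There are $e=\sum_j(k_j-2)$ extra categories, and $D=3d+1+2e$. From $D\le2^d-1$ and $d\ge5$ we obtain
$$e\le2^{d-1}-\tfrac32d-1,\qquad 2^{d-2}+3d+1+e\le3\cdot2^{d-2}+\tfrac32d<2^d.\tag{7}$$

Normalise $\eta_j'(1)=0$ for $j\ge2$. Any variable may be designated as variable 1. Category $l$ of variable $j$ has coordinates $(\eta_j'(l),a_j'(l))$. Let $\beta$ denote the $3(d-1)$ free coordinates of categories 1 and 2 of variables $2,\dots,d$.

Write a nonzero $U$ as $U_0+t_jU_1$, with $U_0,U_1$ free of $t_j$. Say that $U$ *splits at $j$* if $U_0$ and $U_1$ are linearly dependent. Equivalently, $U=\ell(t_j)V$, where $V$ is free of $t_j$ and $\ell$ is affine, possibly constant.

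Consider the equations (5) with $x_j=l$ and all other entries in $\{1,2\}$. They have the form in Lemma S2, with
$$(s,t)=(\eta_j'(l),a_j'(l)),\quad u_i=U_i\circ a',\quad h=(U\circ a)/\pi,\quad\zeta=\sum_{i\ne j}\eta_i'(x_i).$$
Since $\theta$ is fixed, this gives the following rule.

> **(R)** Given $U\ne0$ and the cube coordinates of the variables other than $j$, a category of variable $j$ contributes at most one dimension. It contributes none if $U$ does not split at $j$.

We prove (6) in four cases.

**Case 1: $U=0$.** This piece has dimension at most $D<2^d$.

**Case 2: $U$ splits at two or more variables, say 1 and 2.** Then $U=\ell_1(t_1)\ell_2(t_2)V$, and such polynomials form a set of dimension at most $2^{d-2}+2$. Fix $U$ and $\beta$. Apply (R) to all categories of variable 1, and then to the extra categories of the other variables. There are $e+2$ such categories in all. The dimension is at most
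$$(2^{d-2}+2)+3(d-1)+(e+2)=2^{d-2}+3d+1+e,$$
which is less than $2^d$ by (7).

**Case 3: $U$ splits at exactly one variable, say 1.** Write $U=\ell(t_1)V$, where the coefficient vector of $\ell$ has norm one. Choose $l\in\{1,2\}$ with $\ell(a_1(l))\ne0$, and collect the coordinates
$$\chi=(\ell,\ \beta,\ \eta_1'(l),\ a_1'(l)).$$
They range over a set of dimension at most $3d$. Given $\chi$ and $V$, rule (R) leaves at most $k_1-1\le e+1$ further dimensions.

Put $c=\ell(a_1'(l))/\ell(a_1(l))$. For $x\in\{1,2\}^{d-1}$, equation (5) reads
$$\frac{c\,V(a'(x))}{\pi'(l,x)}=\frac{V(a(x))}{\pi(l,x)}.\tag{8}$$
Since $V\ne0$, we have $c\ne0$. Let $Z=\{x:\pi'(l,x)=c\,\pi(l,x)\}$.

If $a'\ne a$ on this smaller cube, Lemma S1 confines $V$ to a space of dimension at most $2^{d-2}$. The same holds if $a'=a$ there and $|Z|\le2^{d-2}$, because (8) makes $V\circ a$ vanish off $Z$. In both situations the dimension is at most $3d+2^{d-2}+e+1<2^d$, by (7).

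The remaining possibility is that $a'=a$ on the smaller cube and $|Z|>2^{d-2}$. On $Z$ we have $\eta'(l,x)=\psi^{-1}(c\,\pi(l,x))$. By Lemma S3 with $r=1$, these values determine the additive function $\eta'(l,\cdot)$ on the whole smaller cube. So for each of the finitely many $Z$, the vector $\chi$ is determined by $\ell$ and $a_1'(l)$. The dimension is at most
$$2+2^{d-1}+e+1\le2^d-\tfrac32d+2<2^d.$$

**Case 4: $U\neq0$ splits nowhere.** By (R), the polynomial $U$ and the $3d+1$ cube coordinates of $\theta'$ determine $\theta'$ up to finitely many choices.

Suppose first that $\theta'$ and $\theta$ differ on $C$. Then (5) on $C$ confines $U$ to a space of dimension at most $2^{d-1}$. If $a'\ne a$ on $C$, this is Lemma S1. Otherwise $\pi'\ne\pi$ on at least half of $C$ by Lemma S3, and $U\circ a$ vanishes there.

Moreover, (5) on $C$ is a square linear system with a nonzero solution, so its determinant vanishes. The determinant is an analytic function of the cube coordinates, and it is nonzero at $a'=a$, $\eta'=\eta+1$. Its zero set therefore has dimension at most $3d$. The total is at most $3d+2^{d-1}$, which is less than $2^d$ for $d\ge5$.

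Suppose instead that $\theta'$ and $\theta$ agree on $C$. Some extra category then has coordinates $(s,t)$ different from their true values $(s_0,t_0)$. For this category, (5) gives
$$\frac{u_0(x)+tu_1(x)}{\psi(s+\zeta(x))}=\frac{u_0(x)+t_0u_1(x)}{\psi(s_0+\zeta(x))},\qquad x\in\{1,2\}^{d-1}.$$
For each $x$ this is a nontrivial linear equation in $(u_0(x),u_1(x))$. Given $(s,t)$, the polynomial $U$ thus lies in a space of dimension $2^{d-1}$. The total is at most $2+2^{d-1}<2^d$.

This proves (6) and the lemma. ∎

### S3 Proof of Lemma 2

Write $J=(J_\eta,J_a)$. The two blocks have $q=\kappa-d+1$ and $\kappa=\sum_jk_j$ columns. By analyticity, $J$ and $J_a$ attain their maximal ranks $r$ and $r_a$ on an open set of $(\theta,b)$ of full measure. At a point of this set, the solutions of (1) near $\theta$ form a manifold with tangent space $\ker J$. It is enough to show that $\ker J$ contains a vector with nonzero $\eta$-component. If it did not, we would have $r=r_a+q$. Since $r\le2^d$, it suffices to prove that $r_a+q>2^d$.

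We claim that
$$r_a\ge\min(\kappa,\ 2^{d-1}+d-1).\tag{9}$$
If $r_a=\kappa$, then $r_a+q=D>2^d$. Otherwise (9) gives $\kappa>r_a\ge2^{d-1}+d-1$. Then $q>2^{d-1}$, and again $r_a+q>2^d$.

To prove (9), we need only exhibit one point with this rank, and $b$ may have either sign. Fix nonconstant $a_j$, and extend $1,a_j$ to a basis of the functions of $x_j$. The sums against $Q=b/\pi$ of all products of basis functions are free linear coordinates for $b$. Moving $a_j$ in the direction of a basis function $f$ gives a column whose entry at $S$ is
$$I(j\in S)\sum_xQ(x)f(x_j)v_{S\setminus\{j\}}(x).$$
This column lies in the $2^{d-1}$-dimensional space $\mathcal C_j$ of vectors supported on sets containing $j$. The choices $f=1$ and $f=a_j$ give columns
$$T_j(S)=I(j\in S)m_{S\setminus\{j\}},\qquad R_j(S)=I(j\in S)m_S .$$
The other columns involve distinct free coordinates, so each may be prescribed arbitrarily in its $\mathcal C_j$.

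Take $m_S=0$ for singletons and $m_S=1$ otherwise. On singleton rows, the $T_j$ form an identity matrix and the $R_j$ vanish. On the row $\{i,j\}$, a combination $\sum_pc_pR_p$ equals $c_i+c_j$. These columns therefore have rank $1$ if $d=1$, rank $3$ if $d=2$, and rank $2d$ if $d\ge3$. This proves (9) for $d\le2$.

For $d\ge3$, choose each remaining column outside the span of those already chosen. If this always succeeds, the rank is $\kappa$. If it fails, the span contains some $\mathcal C_j$. It also contains the $T_i$ with $i\ne j$, which are independent modulo $\mathcal C_j$. The rank is then at least $2^{d-1}+d-1$. ∎

### S4 Proof of Theorem 3

Given two specifications, choose bounded $g_j$ such that $a_j=K_jg_j$ and $a_j'=K_j'g_j$ are both nonconstant. This is possible because a vector space is not the union of two proper subspaces. Equation (1) holds with $m_S=E\prod_{j\in S}g_j(x_j^*)$.

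**Part (a).** We show that $F_{\theta'}-F_\theta$ has rank at least $2^{d-r}$ whenever $\theta'\ne\theta$ and no $a_j$ or $a_j'$ is constant.

Suppose that $a_j'(l)\ne a_j(l)$ for some $j,l$. Pair $l$ with a category that $a_j$ separates from it. For each $i\ne j$, choose a pair separated by both $a_i$ and $a_i'$. Lemma S1 on the resulting cube gives rank at least $2^{d-1}$.

If $a'=a$, choose a cube on which every $a_j$ is injective and which contains a point where $\eta'\ne\eta$. The columns indexed by this cube form an invertible matrix times $\operatorname{diag}(1/\pi'-1/\pi)$. By Lemma S3 their rank is at least $2^{d-r}$.

The triples $(\theta,\theta',b)$ with such $\theta'\ne\theta$ and $F_{\theta'}b=F_\theta b$ therefore form a set of dimension at most
$$2\Big(q+\sum_jk_j\Big)+|\mathcal X|-2^{d-r}<|\mathcal X|.$$
Let $\mathcal N$ be the union, over a sequence of boxes exhausting the parameter space, of its projections to $b$.

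**Part (b).** We need one more rank bound.

**Lemma S4.** *Let $\Delta\ne0$ be a linear combination of at most $s$ Kronecker products, each with $d$ factors, where each factor in position $j$ is a $2\times k_j$ matrix of rank two. Then $\operatorname{rank}\Delta\ge2^{d-s+1}$.*

*Proof.* We use induction on $s$. If all the products are proportional, the rank is $2^d$. Otherwise two of them have nonproportional factors in some position, say the first. For at least one of these two factors, call it $M$, the matrix $\Delta$ is not of the form $M\otimes\Delta_1$. Fixing suitable row and column indices in the other positions thus gives a $2\times k_1$ slice $M'$ of $\Delta$ that is not a multiple of $M$.

There are vectors $u,v$ with $u^TMv=0\ne u^TM'v$. If not, $u^TM'$ would be a multiple of $u^TM$ for every $u$. Then $M'=gM$ with every nonzero $u$ a left eigenvector of $g$, which forces $g$ to be scalar.

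Now $(u^T\otimes I)\Delta(v\otimes I)$ is a nonzero combination of at most $s-1$ products with $d-1$ factors. By induction its rank is at least $2^{d-s+1}$, and its rank does not exceed that of $\Delta$. ∎

For the logistic model, $1/\pi(x)=1+\prod_jw_j(x_j)$ with $w_j=e^{-\eta_j}$. Hence $m=T\tilde b$, where
$$T=F_\theta L^{-1}=\bigotimes_j\big(V_jL_j^{-1}\big)+\bigotimes_j\big(V_j\operatorname{diag}(w_j)L_j^{-1}\big).$$
For $\psi=\exp$ the first term is absent. All factors have rank two. The first row of $V_jL_j^{-1}$ consists of ones, because the columns of $L_j$ sum to one. So $T$ lies in a fixed semialgebraic family of such sums, of dimension at most $3\sum_jk_j$.

By Lemma S4 with $s=4$, distinct members of this family differ by a matrix of rank at least $2^{d-3}>6\sum_jk_j$. The count in part (a) shows that $T'\tilde b=T\tilde b$ forces $T'=T$ for all $\tilde b$ outside a fixed null set. Finally,
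$$\mu=\sum_x\tau(x)/\pi(x)=(T\tilde\tau)_\emptyset .$$
Thus the two specifications have the same mean. ∎

### S5 Proof of Theorem 4

The use of factorisation below is akin to the cross-relation method in blind channel identification (Xu et al. 1995).

The population distribution of $x$ given $z$ is proportional to $\{1+w(x)\omega(z)\}P_z(dx)$. The odds
$$r(z)=\frac{P(\delta=0\mid z)}{P(\delta=1\mid z)}=\omega(z)P_zw$$
are positive and finite almost surely, and are determined by the observed distributions. For bounded $g$ and $a=Kg$,
$$\{1+r(z)\}E\{g(x^*)\mid z\}=P_za+r(z)\frac{P_z(wa)}{P_zw}.\tag{10}$$

Let $(w',\omega',K')$ give the same observed distributions. If $w'$ is proportional to $w$, then $w'\omega'=rw/P_zw=w\omega$ and we are done. Suppose that it is not.

Let $\mathcal L$ be the space of functions that are $P_z$-integrable for almost every $z$, modulo $P_B$-null sets. We work in the symmetric algebra of $\mathcal L$, which is the polynomial ring on any basis of $\mathcal L$. Write $[f]$ for the linear element corresponding to $f$, and evaluate at $z$ by $[f]\mapsto P_zf$. Then:

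> **(Z)** A homogeneous element of degree at most three that vanishes at almost every $z$ is zero.

To prove (Z), multiply by a power of $[1]$ to reach degree three. Write the result as $\sum c_{ijk}[f_i][f_j][f_k]$, with $c$ symmetric and the $f_i$ linearly independent. By **A6**, $\sum c_{ijk}f_i\otimes f_j\otimes f_k$ vanishes almost everywhere. Fubini's theorem and linear independence give $c=0$.

Take $g_1,g_2$ from **A7**, and put $a_i=Kg_i$ and $a_i'=K'g_i$. Define
$$A_i=[a_i-a_i'],\quad B_i=[wa_i],\quad B_i'=[w'a_i'],\quad C=[w],\quad C'=[w'],\quad q_i=B_i'C-B_iC'.$$
Equating the two versions of (10) gives
$$A_iCC'=r\,q_i\qquad\text{at almost every }z,\quad i=1,2.\tag{11}$$
Since $r>0$, the cubic $A_1q_2-A_2q_1$ vanishes at almost every $z$. By (Z),
$$A_1q_2=A_2q_1\tag{12}$$
as polynomials.

Reduce modulo $C$. The quotient is again a polynomial ring, and $C'$ is nonzero in it. The elements $B_1,B_2$ are linearly independent there, because $1,a_1,a_2$ are linearly independent and $w>0$. Equation (12) becomes $A_1B_2\equiv A_2B_1$. By unique factorisation,
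$$A_i=\lambda B_i+\alpha_iC,\qquad i=1,2,$$
for some scalars $\lambda,\alpha_1,\alpha_2$.

Since $q_i\equiv-B_iC'$ modulo $C$, the polynomials $q_1,q_2$ are linearly independent. If $\lambda=0$, then (12) forces $\alpha_1=\alpha_2=0$. Equation (11) and (Z) would then give $q_1=0$, a contradiction. Thus $\lambda\ne0$.

Replace $g_i$ by $g_i+\alpha_i/\lambda$. This preserves **A7**, $A_i$ and $q_i$, and gives $A_i=\lambda B_i$. Now (12) reads $B_1B_2'=B_2B_1'$, so $B_i'=cB_i$ for a scalar $c$. In terms of functions,
$$a_i'=(1-\lambda w)a_i,\qquad w'a_i'=cwa_i\qquad\text{almost surely}.$$
By **A7**, $(a_1,a_2)\ne(0,0)$ almost surely. Hence $cw-w'=-\lambda ww'$. In particular $ww'\in\mathcal L$, and $q_i=-\lambda B_i[ww']$. Equation (11) becomes
$$\lambda B_i\,\big(CC'+r[ww']\big)=0\qquad\text{at almost every }z.$$
The last factor is positive, so $B_i=0$ by (Z). This contradicts the linear independence of $B_1$ and $B_2$.

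Therefore $\pi'=\pi$ almost surely, and $\mu=E(\delta y/\pi)$ is identified. ∎
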